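# On Single Index Models with Log-Concave Data: Universality of SGD and a Sharp Moment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian inputs, online stochastic gradient descent (SGD) learns a single-index model $y=\phi(\theta^*\cdot x)$ from about $d^{\max(1,s-1)}$ samples, where $s$ is the information exponent of $\phi$. We determine when this remains true for inputs with dependent coordinates and no symmetry. The hidden direction is uniformly random. The data may follow any isotropic law with a dimension-free Poincaré inequality, hence any isotropic log-concave law. For the correlation loss, the Gaussian rate holds on this whole class for every $s$. For the square loss, it holds on the whole class if $s\le2$, and for $s\ge3$ it holds once the data share their first $2s-3$ moments with the Gaussian. This number is optimal. For every $s\geq 3$ and a generic polynomial link, we construct a strongly log-concave law with $2s-4$ Gaussian moments on which SGD learns nothing in $\exp(d^c)$ steps, at any step-size $\delta\le1/d$. The main tool is a change of measure showing that SGD avoids any sufficiently rare set of directions fixed in advance. It also gives the delocalization of the iterates conjectured by Bruna, Pillaud-Vivien and Zweig.

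**Contents.** 1. Introduction · 2. Preliminaries and Problem Setup · 3. Stochastic Gradient Descent under Weak Dependence · 4. Loss Landscape along the Trajectory · 5. Conclusion and Perspectives · Appendices A–D

## 1. Introduction

Single-index models are the simplest problems in which a gradient method has to discover a feature. For Gaussian data they are well understood. The population loss depends only on the correlation $m=\theta\cdot\theta^*$, and its order of vanishing $s$ at $m=0$ determines how long SGD stays near the equator [DH18, BGJ21]. Real data are not Gaussian, but most low-dimensional projections of high-dimensional data nearly are [DF84, Kla07]. It is therefore natural to expect the Gaussian theory to hold much more widely.

Two difficulties stand in the way. The signal at initialization has size $d^{-(s-1)/2}$, so for $s\ge 2$ it is no larger than the usual error in the central limit theorem. Moreover, SGD chooses its directions adaptively, and it may move towards the rare ones where the data look least Gaussian.

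Beyond monotone links [YS20], the question was raised by Bruna, Pillaud-Vivien and Zweig [BPZ23]. They treated spherically symmetric laws and, for $s\le2$, laws *all* of whose planar marginals are within $O(d^{-1/2})$ of a Gaussian. They noted that general log-concave laws escape this condition, conjectured that SGD stays delocalized under product measures, and asked about weakly dependent data. For product measures, Gheissari and Jagannath [GJ25] have since proved universality of the ODE limits of SGD, and Young [You26] has proved recovery and delocalization for $s=1$. Both use independence of the coordinates. Both control the iterates for $O(1/\delta)$ steps of size $\delta$, which is too short to leave the equator when $s\ge2$. Other algorithms are known for Gaussian [DPLB24], spherically symmetric [JKMS25] and log-concave [DKM26] data. Our subject is unmodified online SGD.

We answer the question for every $s$, on a class that contains all isotropic log-concave laws. The answer depends on the loss.

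- For the correlation loss, the Gaussian sample complexity always holds (Theorems 1 and 2).
- For the square loss, it holds if the data match $2s-3$ Gaussian moments (same theorems). This is no restriction when $s\le2$. When $s=3$, the symmetry $x\mapsto-x$ suffices.
- For every $s\ge3$, matching $2s-4$ moments is not enough, and SGD can then fail for a stretched exponential time (Theorem 3).

To handle adaptivity we do not follow the coordinates of the iterate. We bound the rate at which SGD compresses volume, relative to a measure under which $m$ is uniform. This rate is small wherever an Edgeworth expansion holds, and a process that compresses little volume is unlikely to reach the small set where the expansion fails.

Several ingredients come from earlier work. The change of measure is of the type introduced by Jarzynski [Jar97] and Hatano and Sasa [HS01], and the bootstrap is in the spirit of Yau's relative entropy method [Yau91]. Our expansion combines Barbour's use of Stein's method [Bar86], Fathi's higher-order Stein kernels [Fat21], and the moment bounds of Adamczak and Wolff [AW15]; see [BGS19] for related expansions with independent coordinates. The Appell tensors and cumulant bounds that we use also appear in [SZ26, BKL26, BK26].

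## 2. Preliminaries and Problem Setup

We observe independent inputs $x_t\sim\nu$ in $\mathbb R^d$ with labels $\phi(\theta^*\cdot x_t)$. We write $\gamma$ for the standard Gaussian measure and $\sigma$ for the uniform measure on the sphere $\mathcal S_{d-1}$. The link is known, with orthonormal Hermite expansion $\phi=\sum_{j\ge s}\alpha_jh_j$, where $s\ge1$ and $\alpha_s\neq0$. We have centered $\phi$, which does not affect the square loss.

**Loss function.** With $u=\theta\cdot x$, $v=\theta^*\cdot x$ and $\beta\in\{0,1\}$, let
$$
\ell=\beta\phi(u)^2-2\phi(u)\phi(v),\qquad g(u,v)=\partial_u\ell,\qquad L(\theta)=\mathbb E_\nu\ell .
$$
The choice $\beta=1$ gives the square loss, up to a term independent of $\theta$. The choice $\beta=0$ gives the correlation loss.

**Assumption 1 (Link).** The link is smooth, and it and all its derivatives grow at most polynomially, with a common degree.

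We fix $q\ge0$ such that $|\nabla^jg|\le C_j(1+|u|+|v|)^q$ for all $j\ge 0$. One may take $q=1$ if the derivatives of $\phi$ are bounded, and $q=0$ if $\phi$ is bounded as well.

**Stochastic gradient descent.** The directions $\theta^*$ and $\theta_0$ are independent with law $\sigma$. With $(u,v)$ computed from $(\theta_t,x_t)$, the iteration is
$$
\theta_{t+1}=\frac{\theta_t-\delta\,g(u,v)\,(x_t-u\theta_t)}{N},\qquad N^2=1+\delta^2g^2\,(|x_t|^2-u^2). \tag{1}
$$
We set $m_t=\theta_t\cdot\theta^*$, fix an accuracy $\varepsilon\in(0,1/2)$, and define the recovery time $\tau=\inf\{t:m_t\ge1-\varepsilon\}$.

**Loss landscape in the Gaussian case.** If $\nu=\gamma$, both losses equal $\bar L(m)=\mathrm{const}-2\sum_j\alpha_j^2m^j$. Writing $\nabla^{\mathcal S}$ for the spherical gradient, we then have
$$
-\nabla^{\mathcal S}L\cdot\theta^*=-(1-m^2)\bar L'(m)\ge2s\alpha_s^2\,\varepsilon\, m^{s-1}\qquad\text{for }0\le m\le1-\varepsilon. \tag{2}
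$$

**Weakly dependent data.** We work with the following class.

**Assumption 2 (Data).** The law $\nu$ is centered with identity covariance. For a constant $K$ independent of $d$, one of the following holds:

- **(P)** $\operatorname{Var}_\nu f\le K\,\mathbb E_\nu|\nabla f|^2$ for all locally Lipschitz $f\in L^2(\nu)$;
- **(I)** the coordinates are independent and $\mathbb E e^{|x_i|/K}\le2$.

The main case is (P). Every isotropic log-concave law satisfies it with a universal $K$, by the recent proof of the Kannan–Lovász–Simonovits conjecture ([BKL26, Theorem 1.1]; see also [SZ26, BK26]). We use that theorem for nothing else. Case (I) is included to cover discrete laws. In both cases, standard concentration inequalities give
$$
\sup_{|e|=1}\mathbb E_\nu \exp(c|e\cdot x|)\le C,\qquad \big\||x|^2-d\big\|_{L^j(\nu)}\le C_j\sqrt d\quad\text{for all }j. \tag{3}
$$
For (P) one uses $\|f-\mathbb Ef\|_{L^j}\le Cj\|\nabla f\|_{L^j}$ (see [AW15, Section 3]). For (I) one uses the Bernstein and Rosenthal inequalities.

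**Definition (Admissibility).** The law $\nu$ *matches $k$ moments* if $\mathbb E_\nu f=\mathbb E_\gamma f$ for every polynomial $f$ of degree at most $k$. The pair $(\beta,\nu)$ is *admissible* if $\beta=0$, or if $\beta=1$ and $\nu$ matches $2s-3$ moments.

Assumptions 1 and 2 are in force throughout, and $d$ is large. Constants $c,C>0$ depend only on $\phi,q,K,\varepsilon$ and the orders of the tensors involved. In the positive results the step-size satisfies
$$
d^{-2s}\le\delta\le\frac{c_0}{d\log^qd}, \tag{4}
$$
where $c_0$ is a small enough constant.

## 3. Stochastic Gradient Descent under Weak Dependence

**Recovery.** Our first result gives the Gaussian rate for every admissible pair.

**Theorem 1 (Recovery at the Gaussian rate).** *Let $(\beta,\nu)$ be admissible, let $\delta$ satisfy (4), and fix $b>0$. If $s\ge3$, assume also that $\delta\le d^{-s/2}$ and $b\ge C$. Conditionally on $m_0\ge b/\sqrt d$, with probability at least $1-C\delta d^{s/2}b^{-s}-o(1)$,*
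$$
\tau\le\frac C\delta\times\begin{cases}1&\text{if }s=1,\\ \log d&\text{if }s=2,\\ d^{(s-2)/2}&\text{if }s\ge3,\end{cases}
\qquad\text{and}\qquad
\max_{t\le\tau}\|\theta_t\|_4^2\le\frac{C(1+\delta d\log d)}{\sqrt d}.
$$

At the largest step-size allowed, the sample complexities are $O(d\log^qd)$, $O(d\log^{q+1}d)$ and $O(d^{s-1})$. The conditioning event has probability bounded below independently of $d$. If $s\le2$ and $\delta d^{s/2}\to0$, letting $b\to0$ gives success with probability $1-o(1)$ given only $m_0>0$.

For $s=3$, the theorem covers the square loss on every isotropic symmetric convex body. This includes the cube, for which simulations in [BPZ23] often failed to leave the equator.

For $s=2$ and $\delta\asymp1/(d\log d)$, the last bound reads $\|\theta_t\|_4^2\le C/\sqrt d$ until recovery. For smooth links, this is the delocalization asked for in [BPZ23, Conjecture 4.18], without its logarithm. We do not obtain the exponential tail in $d$ written there. That tail already fails at $t=0$, since one coordinate of $\theta_0$ crosses the conjectured threshold with probability $\exp(-O(\sqrt{d\log d}))$.

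The rate $d^{s-1}$ cannot be improved, in the same step-size regime as the Gaussian lower bound of [BGJ21].

**Theorem 2 (No earlier recovery).** *Let $(\beta,\nu)$ be admissible, $s\ge3$, and let $\delta$ satisfy (4). If $T=o(d^{s-1})$ and $T\delta^2d\le1$, then for every fixed $b\ge1$,*
$$
\mathbb P\Big(\max_{t\le T}|m_t|\ge b/\sqrt d\Big)\le C/b^2+o(1).
$$

**The moment threshold.** With one moment fewer, the square loss can fail completely.

**Theorem 3 (Failure with $2s-4$ moments).** *Let $\phi$ be a polynomial with information exponent $s\ge3$ and $\langle\phi^2,h_{2s-3}\rangle_\gamma\neq0$. For all large $d$ there is a law $\nu=e^{-V}dx$ that matches $2s-4$ moments and satisfies*
$$
|d\nu/d\gamma-1|\le\varepsilon,\qquad\|\nabla^2V-I\|_{\rm op}\le\varepsilon,
$$
*with the following property. For every $\delta\in(0,1/d]$, SGD on the square loss satisfies*
$$
\max_{t\le\exp(d^c)}|m_t|\le d^{-1/3}
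$$
*with probability $1-o(1)$, uniformly in $\delta$.*

The condition on $\phi$ holds for $h_s+h_{s+1}$, so it is generic among polynomials of exponent $s$ and any given degree above $s$. The conclusion persists after conditioning on $m_0\ge b/\sqrt d$. The law $\nu$ is strongly log-concave, so Theorem 1 shows that the correlation loss succeeds on the same data.

The value $2s-3$ has the following explanation. Two indices of a moment tensor can be paired through $|x|^2$, whose relative fluctuations have size $d^{-1/2}$. A mismatch of order $k$ can therefore act at scale $d^{-k/4}$ on the planes visited by SGD. This is at most the initial signal $d^{-(s-1)/2}$ exactly when $k\ge2s-2$. In Theorem 3, a mismatch of order $2s-3$ acts through the term $\mathbb E\phi(\theta\cdot x)^2$ and pulls the iterate towards a direction unrelated to $\theta^*$.

## 4. Loss Landscape along the Trajectory

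### 4.1. Typical planes

Fix $p\in[\sqrt d,d^{2/3}]$ and put
$$
\omega=\sqrt{p/d},\qquad n=\max(3,2s-2),\qquad \mathcal E(m)=\omega^3(|m|+\omega^2)^{(n-3)/2}.
$$
For a two-dimensional subspace $E$, let $z=P_Ex\in\mathbb R^2$ denote orthonormal coordinates of the projection of $x$. By (3), there is $c_1>0$ with $\mathbb E_\nu e^{8c_1|z|}\le C$ for every $E$. For smooth $F:\mathbb R^2\to\mathbb R$, define
$$
[F]=\max_{j\le J}\ \sup_z\,e^{-c_1|z|}|\nabla^jF(z)|,
$$
where $J$ is a large enough integer depending only on $n$.

**Proposition 4 (Edgeworth bound).** *Suppose that $\nu$ matches $r-1$ moments, where $3\le r\le n$. There is a set $\mathcal G_p$ of planes, of Haar measure at least $1-e^{-p}$, such that for all $E\in\mathcal G_p$ and all $F$,*
$$
\big|(\mathbb E_\nu-\mathbb E_\gamma)F(z)\big|+\frac1d\big|(\mathbb E_\nu-\mathbb E_\gamma)\big[(|x|^2-d)F(z)\big]\big|
\le C\sum_{l=1}^{n-1}\omega^{\max(l,r)}\big|\mathbb E_\gamma\nabla^lF\big|+C\omega^n[F].
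$$

Given $\theta^*$, let $\lambda$ be the probability measure with $d\lambda/d\sigma\propto(1-m^2)^{-(d-3)/2}$. Under $\lambda$, the correlation $m$ is uniform on $[-1,1]$, and the direction orthogonal to $\theta^*$ is independent and uniform. We have $\sigma\le C\sqrt d\,\lambda$. We write $\operatorname{div}_\lambda$ for the divergence with respect to $\lambda$.

**Proposition 5 (Drift and divergence).** *Let $(\beta,\nu)$ be admissible. If $\operatorname{span}(\theta,\theta^*)\in\mathcal G_p$ and $|m|\le1-\varepsilon/2$, then*
$$
\big|\nabla^{\mathcal S}L\cdot\theta^*-(1-m^2)\bar L'(m)\big|\le C\mathcal E(m),\qquad
\big|\operatorname{div}_\lambda\nabla^{\mathcal S}L\big|\le C|m|^{(s-2)_+}+Cd\,\mathcal E(m).
$$

### 4.2. SGD visits only typical planes

The first bound of Proposition 5 plays the role of the local polynomial growth condition of [BPZ23], but it holds only on typical planes. The second bound is what keeps SGD on those planes. Define
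$$
H_t=\sum_{j<t}\Big(\delta|m_j|^{(s-2)_+}+\delta d\,\mathcal E(m_j)+\delta^2d^{3/2}\Big).
$$

**Theorem 6 (Typicality).** *Let $(\beta,\nu)$ be admissible and let $\delta$ satisfy (4). Let $\mathcal A$ be any deterministic set of planes of Haar measure at least $1-e^{-p}$. With probability $1-o(1)$, we have*
$$
\operatorname{span}(\theta_t,\theta^*)\in\mathcal A\cap\mathcal G_p
$$
*for every $t\le d^{3s}$ such that $\max_{j<t}|m_j|\le1-\varepsilon$ and $H_t\le cp$.*

Up to a constant, $H_t$ bounds the logarithm of the compression of $\lambda$ along the path. The choice of $\lambda$ matters. Learning $\theta^*$ compresses $\sigma$ by a factor $e^{\Theta(d)}$, which would overwhelm the measure $e^{-p}$ of the exceptional set. The Gaussian gradient flow compresses $\lambda$ by at most a polynomial factor on its way to recovery.

## 5. Conclusion and Perspectives

On isotropic log-concave data with a random hidden direction, the information exponent governs online SGD for the correlation loss. For the square loss it does so under a moment condition whose order, $2s-3$, is optimal over this class. The obstruction comes from the part of the loss that does not involve the labels.

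Our results require a smooth known link and isotropic data. Some restriction on $\theta^*$ is unavoidable, as sparse targets show [You26]. Smaller classes, such as product measures or links of fixed parity, may need fewer moments. It would be interesting to find their thresholds, and to extend Theorem 6 to multi-index models and to reused samples.

## References

- [AW15] R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162, 2015.
- [BK26] K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- [Bar86] A. D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields* 72, 1986.
- [BGJ21] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22, 2021.
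- [BKL26] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- [BGS19] S. Bobkov, F. Götze, H. Sambale. Higher order concentration of measure. *Commun. Contemp. Math.* 21, 2019.
- [BPZ23] J. Bruna, L. Pillaud-Vivien, A. Zweig. On single index models beyond Gaussian data. arXiv:2307.15804.
- [DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.
- [DF84] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 1984.
- [DKM26] I. Diakonikolas, D. M. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
- [DH18] R. Dudeja, D. Hsu. Learning single-index models in Gaussian space. *COLT*, 2018.
- [Fat21] M. Fathi. Higher-order Stein kernels for Gaussian approximation. *Studia Math.* 256, 2021.
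- [GJ25] R. Gheissari, A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634.
- [HS01] T. Hatano, S. Sasa. Steady-state thermodynamics of Langevin systems. *Phys. Rev. Lett.* 86, 2001.
- [Jar97] C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.* 78, 1997.
- [JKMS25] N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887.
- [Kla07] B. Klartag. A central limit theorem for convex sets. *Invent. Math.* 168, 2007.
- [SZ26] Song, Zhang. An $O(1)$ bound for the KLS constant. arXiv:2610.01447.
- [Yau91] H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Lett. Math. Phys.* 22, 1991.
- [YS20] G. Yehudai, O. Shamir. Learning a single neuron with gradient methods. *COLT*, 2020.
- [You26] R. Young. When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027.

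# Appendix

Appendix A proves Propositions 4 and 5, and Appendix B proves Theorem 6. Theorems 1 and 2 are deduced in Appendix C. Appendix D proves Theorem 3 and can be read independently.

## A. Typical planes: proofs of Section 4.1

For a symmetric $l$-tensor $B$, let $\|B\|$ be its Hilbert–Schmidt norm, $B|_E$ its restriction to $E$, and $B(\theta)=\langle B,\theta^{\otimes l}\rangle$. The trace $\operatorname{Tr}B$ contracts two indices, and $\|\operatorname{Tr}B\|\le\sqrt d\,\|B\|$.

### A.1. A cumulant expansion

Let $\Lambda(t)=\log\mathbb E_\nu e^{t\cdot x}$, with cumulant tensors $\kappa_l=\nabla^l\Lambda(0)$. Define the Appell polynomials $A_l$ and the tensors $T_l$ by
$$
e^{t\cdot x-\Lambda(t)}=\sum_{l\ge0}\frac1{l!}\langle A_l(x),t^{\otimes l}\rangle,\qquad T_l(Y)=\mathbb E_\nu[YA_l(x)].
$$
Differentiating in $x$ and in $t$ gives
$$
\mathbb E_\nu\nabla^j\langle B,A_l\rangle=l!\,B\,\mathbf 1_{j=l},\qquad T_l(e\cdot x)=\kappa_{l+1}(e,\cdot),\qquad T_l(|x|^2)=\nabla^l\big(\Delta\Lambda+|\nabla\Lambda|^2\big)(0). \tag{5}
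$$
Put $Y_0=(|x|^2-d)/\sqrt d$ and $Y_i=x_i$ for $1\le i\le d$. Fix $k=n+12$.

**Lemma A.1.**

1. *For $l\ge1$ and $|e|=1$, we have $\|T_l(e\cdot x)\|+\|T_l(Y_0)\|\le C$.*
2. *There is a family $\mathcal T$ of at most $d+1$ symmetric $k$-tensors, with values in a Hilbert space and norms at most $C$, such that for all $0\le i\le d$, all planes $E$ and all $F$,*
$$
\Big|\mathbb E_\nu[Y_iF(z)]-\sum_{l=1}^{k-1}\frac1{l!}\big\langle T_l(Y_i)|_E,\mathbb E_\nu\nabla^lF(z)\big\rangle\Big|\le C[F]\sum_{B\in\mathcal T}\big\|B|_E\big\|. \tag{6}
$$
3. *For $l\ge3$, we have $\|\kappa_l\|+\|\operatorname{Tr}\kappa_l\|\le C\sqrt d$.*

*Proof.* Assume (P). If $\mathbb E\nabla^jf=0$ for all $0\le j<l$, iterating the Poincaré inequality gives $\|f\|_{L^2}\le K^{l/2}\|\nabla^lf\|_{L^2}$. By (5), $\|\langle B,A_l\rangle\|_{L^2}\le C\|B\|$. Hence $\|T_l(Y)\|\le C\|Y\|_{L^2}$, which proves part 1.

Next let $\tilde f=f-\sum_{l<k}\langle\mathbb E\nabla^lf,A_l\rangle/l!$. By (5), its derivatives of order less than $k$ have mean zero, and $\nabla^k\tilde f=\nabla^kf$. Thus $|\mathbb E[Y_i\tilde f]|\le C\|\nabla^kf\|_{L^2}$. The Riesz representation theorem gives a symmetric tensor field $B_i(x)$, of $L^2(\nu)$ norm at most $C$, with $\mathbb E[Y_i\tilde f]=\mathbb E\langle B_i,\nabla^kf\rangle$. We view $B_i$ as a tensor with values in $L^2(\nu)$. Taking $f=F(P_Ex)$ and applying Cauchy–Schwarz proves part 2.

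Assume (I), and let $Y$ be $x_i$ or $x_i^2-1$. By independence, $T_l(Y)$ is a bounded multiple of $e_i^{\otimes l}$. Part 1 follows by orthogonality. Conditioning on the other coordinates shows that the expansion in (6) is exact for functions that are polynomials of degree less than $k$ in $x_i$. We may therefore subtract from $F(P_Ex)$ its Taylor polynomial in $x_i$ at $0$. For $l<k$, the $l$-th derivative in $x_i$ of the remainder is at most
$$
|x_i|^{k-l}\,|P_Ee_i|^k\,[F]\,e^{c_1|z|+c_1|x_i|}.
$$
Since $|P_Ee_i|^k=\|e_i^{\otimes k}|_E\|$, part 2 holds with $\mathcal T=\{e_i^{\otimes k}\}_{i\le d}$. For $Y_0$ we sum over $i$.

In both cases, part 1 says that $e\mapsto\kappa_l(e,\cdot)$ has bounded operator norm for $l\geq 2$, so $\|\kappa_l\|\le C\sqrt d$. By (5), for $l\geq 1$ the tensor $\operatorname{Tr}\kappa_{l+2}$ differs from $\sqrt d\,T_l(Y_0)$ by a bounded combination of symmetrized tensors $\sum_i\kappa_j(e_i,\cdot)\otimes\kappa_{j'}(e_i,\cdot)$. The norm of each is at most an operator norm times a Hilbert–Schmidt norm, hence $O(\sqrt d)$. This proves part 3. ∎

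### A.2. Tensors in a random direction

**Lemma A.2.** *Let $\theta\sim\sigma$. Every Hilbert-valued symmetric $l$-tensor satisfies $\|B(\theta)\|_{L^p}\le C\omega^l\|B\|$. For $l\ge3$, moreover, $\|\kappa_l(\theta)\|_{L^p}\le C\omega^l$.*

*Proof.* We use [AW15, Theorem 1.3]. It states that for $G\sim\gamma$, a polynomial $f$ of degree $l$ and $p\ge2$,
$$
\|f(G)-\mathbb Ef(G)\|_{L^p}\le C_l\sum_{j=1}^l\sum_{\mathcal J}p^{|\mathcal J|/2}\,\|\mathbb E\nabla^jf(G)\|_{\mathcal J}.
$$
Here $\mathcal J$ runs over partitions of $\{1,\dots,j\}$. The norm $\|\cdot\|_{\mathcal J}$ is the supremum of the pairing with products of tensors of unit Hilbert–Schmidt norm, one for each block. In particular, $\|\cdot\|_{\mathcal J}\le\|\cdot\|$.

Take $f=B(G)$ with $B$ scalar-valued. Then $\mathbb E\nabla^jf$ is a constant multiple of $\operatorname{Tr}^aB$ if $j=l-2a$, and is zero if $l-j$ is odd. As $\|\operatorname{Tr}^aB\|\le d^{a/2}\|B\|\le p^a\|B\|$, every term, and also the mean, is at most $Cp^{l/2}\|B\|$. The Hilbert-valued case follows from the triangle inequality in $L^{p/2}$, applied to the sum of squared coordinates.

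Now take $B=\kappa_l$. For $a\ge1$, Lemma A.1 gives $\|\operatorname{Tr}^a\kappa_l\|\le Cd^{a/2}$, so these terms are $O(p^{l/2})$. For $a=0$ there are two cases. If $\mathcal J$ has a singleton block, then $\|\kappa_l\|_{\mathcal J}\le C$. Otherwise $|\mathcal J|\le\lfloor l/2\rfloor\le l-2$, and the term is at most $Cp^{(l-2)/2}\sqrt d\le Cp^{l/2}$.

Finally, $G=|G|\theta$ with independent factors, and $\||G|^l\|_{L^p}\ge d^{l/2}$. Dividing gives both claims. ∎

### A.3. Proof of Proposition 4

**The set $\mathcal G_p$.** Put $R_l=\sqrt d\,T_l(Y_0)-2I\,\mathbf 1_{l=2}$, so that $\|R_l\|\le C\sqrt d$. This tensor vanishes for $\gamma$ and depends only on moments of order at most $l+2$. Hence $R_l=0$ when $l+2<r$. Similarly, $\kappa_l=0$ for $3\le l<r$.

A binary form of degree $l$ is determined by its values on $l+1$ distinct lines. Thus $\|B|_E\|\le C\sum_{i=0}^l|B(\theta^{(i)})|$, where the unit vectors $\theta^{(i)}$ have fixed angles in an orthonormal frame of $E$. For a Haar frame, each $\theta^{(i)}$ has law $\sigma$.

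Apply Lemma A.2 and the bound $\mathbb P(|X|>e^2\|X\|_{L^p})\le e^{-2p}$ to $O(d)$ variables. We obtain a set $\mathcal G_p$ of measure at least $1-e^{-p}$ on which, for $l\le k$ and $B\in\mathcal T$,
$$
\|\kappa_l|_E\|\le C\omega^l\ \ (l\ge3),\qquad\|R_l|_E\|\le C\sqrt d\,\omega^l\le Cd\,\omega^{l+2},\qquad\|B|_E\|\le C\omega^k.
$$
Since $\omega^{12}\le d^{-2}$, the right side of (6) is then at most $C\omega^n[F]/d$.

**The first term.** Write $\mathsf D(F)=(\mathbb E_\nu-\mathbb E_\gamma)F(z)$. Let $\Psi=\int_0^\infty(\mathsf O_tF-\mathbb E_\gamma F)\,dt$, where $\mathsf O_t$ is the Ornstein–Uhlenbeck semigroup on $\mathbb R^2$. Then $z\cdot\nabla\Psi-\Delta\Psi=F-\mathbb E_\gamma F$. For $l\ge1$ we have $\nabla^l\Psi=\int_0^\infty e^{-lt}\mathsf O_t\nabla^lF\,dt$, so
$$
|\nabla^l\Psi|\le C[F]e^{c_1|z|},\qquad\mathbb E_\gamma\nabla^l\Psi=\mathbb E_\gamma\nabla^lF/l.
$$
Apply (6) to each term of $z\cdot\nabla\Psi=\sum_ix_i\,(P_Ee_i)\cdot\nabla\Psi$. The terms with $\kappa_2=I$ sum to $\mathbb E_\nu\Delta\Psi$. Therefore
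$$
\mathsf D(F)=\sum_{l=r}^k\frac{\langle\kappa_l|_E,\mathbb E_\nu\nabla^l\Psi\rangle}{(l-1)!}+O(\omega^n[F]),
$$
and so
$$
|\mathsf D(F)|\le C\sum_{l=r}^{n-1}\omega^l\Big(|\mathbb E_\gamma\nabla^lF|+|\mathsf D(\nabla^l\Psi)|\Big)+C\omega^n[F].
$$
Apply this inequality to the entries of $\nabla^l\Psi$, using $|\mathbb E_\gamma\nabla^{j+l}\Psi|\le|\mathbb E_\gamma\nabla^{j+l}F|$, and repeat. Each round gains at least a factor $\omega^3$, so after $n$ rounds the unresolved terms are $O(\omega^n[F])$. Each round uses at most $k+1$ further derivatives, so $J=(n+2)(k+1)$ suffices here and below. We obtain
$$
|\mathsf D(F)|\le C\sum_{l=r}^{n-1}\omega^l|\mathbb E_\gamma\nabla^lF|+C\omega^n[F]. \tag{7}
$$

**The second term.** We have $\mathbb E_\gamma[(|x|^2-d)F]=\mathbb E_\gamma\Delta F$. By (6) with $i=0$, the second term of the proposition is at most
$$
\frac1d|\mathsf D(\Delta F)|+C\sum_{l=r-2}^{k-1}\omega^{l+2}\Big(|\mathbb E_\gamma\nabla^lF|+|\mathsf D(\nabla^lF)|\Big)+C\omega^n[F].
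$$
Apply (7) to $\Delta F$ and $\nabla^lF$, and use $1/d\le\omega^2$. Every $|\mathbb E_\gamma\nabla^jF|$ then carries a power of $\omega$ at least $\max(j,r)$. The terms with $j\ge n$ are $O(\omega^n[F])$. ∎

### A.4. Proof of Proposition 5

We have $\nabla^{\mathcal S}L\cdot\theta^*=\mathbb E_\nu[(v-mu)g]$ and $\operatorname{div}_\lambda\nabla^{\mathcal S}L=\mathbb E_\nu D$, where
$$
D=(|x|^2-u^2)\partial_ug-(d-1)ug+(d-3)\frac{m(v-mu)}{1-m^2}\,g. \tag{8}
$$
The first two terms are the spherical Laplacian of $\ell$, and the third comes from the density of $\lambda$. We regroup them as $D=(|x|^2-d)\partial_ug+dD_0+D_1$, with
$$
D_0=\partial_ug-\frac{u-mv}{1-m^2}\,g,\qquad D_1=ug-u^2\partial_ug-\frac{3m(v-mu)}{1-m^2}\,g.
$$
Under $\gamma$, the gradient field moves along meridians and changes $m$ at speed $(1-m^2)\bar L'(m)$. As $m$ is uniform under $\lambda$,
$$
\mathbb E_\gamma D=\big((1-m^2)\bar L'(m)\big)'=O(|m|^{(s-2)_+}).
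$$
Choose coordinates with $v=z_1$ and $u=mz_1+\sqrt{1-m^2}\,z_2$. It suffices to show that the right side in Proposition 4 is $O(\mathcal E(m))$ for $F\in\{(v-mu)g,\ \partial_ug,\ D_0\}$, and $O(d\,\mathcal E(m))$ for $F=D_1$. All four functions have $[F]\le C$.

If $\beta=1$ or $s\le2$, we can take $r=n$. The bound is then $C\omega^n\le C\mathcal E(m)$.

Suppose that $\beta=0$ and $s\ge3$, so $g=-2\phi'(u)\phi(v)$, and take $r=3$. Call the index of the first nonzero Hermite coefficient of a function its *rank*. Differentiation and multiplication by the variable each lower the rank by at most one. If $f_1,f_2$ have ranks $n_1,n_2$, then
$$
\mathbb E_\gamma[f_1(u)f_2(v)]=\sum_j\langle f_1,h_j\rangle\langle f_2,h_j\rangle m^j=O(|m|^{(n_1+n_2)/2}).
$$
The first three functions $F$ are bounded combinations of such products with $n_1+n_2\ge2s-2=n$. Put $M=|m|+\omega^2\le2$. Then $|\mathbb E_\gamma\nabla^lF|\le CM^{(n-l)/2}$, and
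$$
\omega^{\max(l,3)}M^{(n-l)/2}\le C\omega^3M^{(n-3)/2}=C\mathcal E(m).
$$
For $D_1$ the total rank is at least $n-2$. This costs a further factor of at most $C/M\le Cd$. ∎

## B. The change of measure: proof of Theorem 6

### B.1. A truncated chain

Let $\chi$ be a smooth cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $R=C\log d$ and $\tilde g=g\,\chi(u/R)\chi(v/R)$. In this appendix, $y$ denotes $|x|^2/d$. The truncated chain follows (1) with $\tilde g$ in place of $g$, and stays in place when $y\notin[1/2,2]$.

By (3), we can choose the constant in $R$ so that, for all $\theta$ and $\theta^*$,
$$
\mathbb P\big(\max(|u|,|v|)\geq R\ \text{ or }\ y\notin[1/2,2]\big)\le d^{-8s}. \tag{9}
$$
The two chains then agree for $d^{3s}$ steps with probability $1-o(1)$, so it suffices to treat the truncated one. Put $\eta=\delta d$. By (4), $\eta(|\tilde g|+|\nabla\tilde g|)\le Cc_0$, which we may take as small as we like.

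Fix $\theta^*$. Let $\varrho$ be the density, with respect to $\lambda$, of the law after one step started from $\lambda$.

**Lemma B.1.** *The density $\varrho$ is positive almost everywhere. If $|m|\le1-\varepsilon/2$, then $\varrho(\theta)\le C$. If in addition $\operatorname{span}(\theta,\theta^*)\in\mathcal G_p$, then*
$$
\log\varrho(\theta)\le C\big(\delta|m|^{(s-2)_+}+\delta d\,\mathcal E(m)+\delta^2d^{3/2}\big).
$$

*Proof.* **Step 1: the Jacobian.** Fix $x$ with $y\in[1/2,2]$ and put $h=1/d$. Let $\theta'$ be the image of $\theta$, with $U=\theta'\cdot x$ and $m'=\theta'\cdot\theta^*$. Then
$$
U=\frac{u-\eta\tilde g\,(y-hu^2)}N,\qquad N^2=1+h\eta^2\tilde g^2(y-hu^2),\qquad m=\frac{Nm'+h\eta\tilde gv}{1+h\eta\tilde gu}. \tag{10}
$$
For fixed $v$, the map $u\mapsto U$ is the identity outside $[-2R,2R]$, and $\partial_uU\in[1/2,3/2]$. The component of $\theta$ orthogonal to $x$ is multiplied by the positive number $(1+\delta\tilde gu)/N$. Hence $\theta\mapsto\theta'$ is a diffeomorphism of the sphere that preserves the direction of this component.

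Under $\sigma$, the variable $u$ has density proportional to $(y-hu^2)^{(d-3)/2}$. The image of $\lambda$ therefore has the following density with respect to $\lambda$ at $\theta'$:
$$
Q=\frac1{\partial_uU}\left[\frac{(y-hu^2)(1-m'^2)}{(y-hU^2)(1-m^2)}\right]^{\frac{d-3}2}
=\frac{\big[(1+hX_1)(1+hX_2)\big]^{\frac{1-3h}{2h}}}{\partial_uU}, \tag{11}
$$
where
$$
X_1=\frac{U^2-u^2}{y-hU^2},\qquad X_2=\frac{m^2-m'^2}{h(1-m^2)}.
$$
Setting $Q=1$ for the skipped samples, we have $\varrho(\theta')=\mathbb E_\nu Q>0$.

**Step 2: regularity.** Fix the endpoint $\theta'$, with $|m'|\le1-\varepsilon/2$. Let $z$ be the coordinates of $x$ in $\operatorname{span}(\theta',\theta^*)$. These determine $(U,v)$, hence $u$ and $m$ by (10). We keep $\tilde g$ fixed and regard the last expression in (11) as a function $Q(z;\eta,y,h)$ of independent parameters
$$
0\le\eta\le\delta d,\qquad 1/2\le y\le2,\qquad0\le h\le1/d.
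$$
It equals $1$ when $\max(|U|,|v|)\ge2R$.

On the remaining region, $h$ times any fixed polynomial in $|z|$ is $o(1)$. Since $\partial_uU\ge1/2$, implicit differentiation bounds every derivative of $u$ in $(z,\eta,y,h)$ by a polynomial in $|z|$. The same holds for $X_1$ and $X_2$, including at $h=0$, because
$$
\frac{m-m'}h=\frac1{1+h\eta\tilde gu}\left(\frac{m'\eta^2\tilde g^2(y-hu^2)}{N+1}+\eta\tilde g\,(v-m'u)\right). \tag{12}
$$
Moreover, $|X_1|+|X_2|\le Cc_0(1+|z|)$. Write $h^{-1}\log(1+hX)=X\int_0^1(1+thX)^{-1}dt$. It follows that $Q\le Ce^{Cc_0|z|}$, and that all derivatives of $\log Q$ are polynomially bounded. For $c_0$ small, every derivative of $Q$ of a fixed order is therefore at most $Ce^{c_1|z|}$. In particular, $\varrho(\theta')\le C$.

**Step 3: a Gaussian identity.** At $(y,h)=(1,0)$ we have $U=u-\eta\tilde g$ and $m=m'$. Formulas (11) and (12) give
$$
Q(z;\eta,1,0)=\frac{e^{(X_1+X_2)/2}}{\partial_uU}=\frac1{\partial_uU}\exp\frac{(U-mv)^2-(u-mv)^2}{2(1-m^2)}.
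$$
For fixed $v$, this is the density of the image of $\mathcal N(mv,1-m^2)$ under $u\mapsto U$, with respect to $\mathcal N(mv,1-m^2)$. The latter is the law of $U$ given $v$ when $z\sim\gamma$. Hence
$$
\mathbb E_\gamma Q(z;\eta,1,0)=1\qquad\text{for every }\eta. \tag{13}
$$

**Step 4: expansion.** We have $Q=1$ at $\eta=0$. Differentiating (11) at $\eta=0$ and applying Taylor's formula gives, for the true parameter values,
$$
Q=1+\delta\tilde D+\eta^2S(z;y,h),\qquad S(z;y,h)=\int_0^1(1-t)\,\partial_\eta^2Q(z;t\eta,y,h)\,dt.
$$
Here $\tilde D$ is (8) at the point $\theta'$, with $\tilde g$ in place of $g$.

By (13), $\mathbb E_\gamma S(z;1,0)=0$. On $\mathcal G_p$, Proposition 4 then gives $|\mathbb E_\nu S(z;1,0)|\le C\omega^3\le Cd^{-1/2}$. By Step 2,
$$
|S(z;y,h)-S(z;1,0)|\le C(|y-1|+h)e^{c_1|z|},
$$
and the right side has expectation $O(d^{-1/2})$ by (3).

It remains to restore the skipped samples and to replace $\tilde D$ by $D$. Both $D$ and $\tilde D$ have $L^2$ norm $O(d)$. By (9) and Cauchy–Schwarz, these changes cost $O((\delta d+\eta^2)d^{-4s})=O(\delta^2)$. Altogether,
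$$
\varrho(\theta')=1+\delta\operatorname{div}_\lambda\nabla^{\mathcal S}L(\theta')+O(\delta^2d^{3/2}).
$$
Proposition 5 and $\log\varrho\le\varrho-1$ complete the proof. ∎

### B.2. The bootstrap

Start the truncated chain from $\lambda$. For every measurable $f\ge0$,
$$
\mathbb E_\lambda\Big[f(\theta_t)\prod_{j=1}^t\varrho(\theta_j)^{-1}\Big]=\int f\,d\lambda. \tag{14}
$$
This follows by induction: one step sends $\lambda$ to $\varrho\lambda$, and the new weight sends it back to $\lambda$.

Call $\theta$ *bad* if $\operatorname{span}(\theta,\theta^*)\notin\mathcal A\cap\mathcal G_p$. Let $\Omega_t$ be the event that $t$ is the first bad time, that $\max_{j<t}|m_j|\le1-\varepsilon$, and that $H_t\le cp$. If the conclusion of Theorem 6 fails, then $\Omega_t$ occurs for some $t\le d^{3s}$.

A truncated step changes $m$ by $o(1)$, so $|m_t|\le1-\varepsilon/2$ on $\Omega_t$. Apply the second bound of Lemma B.1 at times $j<t$ and the first at time $t$. For $c$ small, this gives $\prod_{j=1}^t\varrho(\theta_j)\le Ce^{CH_t}\le Ce^{p/2}$ on $\Omega_t$. Using $\sigma\le C\sqrt d\,\lambda$ and (14), we obtain
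$$
\mathbb P(\Omega_t\mid\theta^*)\le C\sqrt d\,e^{p/2}\,\lambda(\theta\text{ is bad}).
$$
When $\theta^*\sim\sigma$ and $\theta\sim\lambda$, their span is Haar distributed, by rotation invariance. Averaging over $\theta^*$ gives $\mathbb P(\Omega_t)\le C\sqrt d\,e^{-p/2}$. Since $p\ge\sqrt d$, the sum over $t\le d^{3s}$ is $o(1)$. ∎

## C. Proofs on the SGD dynamics: Theorems 1 and 2

We return to the original chain, and write $\mathbb E_t$ for the expectation given $\theta^*$ and the iterates up to time $t$. We have $m_{t+1}=(m_t-\delta g\,(v-m_tu))/N$ and $0\le1-1/N\le\delta^2g^2|x|^2$. By (3) and $\delta d\le1$,
$$
\mathbb E_t[m_{t+1}-m_t]=-\delta\nabla^{\mathcal S}L(\theta_t)\cdot\theta^*+O\big(\delta^2d\,(|m_t|+\delta)\big),\qquad\mathbb E_t(m_{t+1}-m_t)^2\le C\delta^2. \tag{15}
$$

### C.1. Proof of Theorem 1

Put $a=b/\sqrt d$ and $p=A\sqrt d\,(1+\delta d\log d)$. We first choose $A$ large and then, if $s\ge3$, take $b$ large compared with $A$. The constants below depend on neither.

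Let $\mathcal A$ be the set of planes all of whose unit vectors satisfy $\|\theta\|_4\le C\omega$. On the sphere, $\|\cdot\|_4$ is $1$-Lipschitz with mean at most $(3/d)^{1/4}\le2\omega$. Lévy's concentration inequality, applied to both vectors of a Haar frame, shows that $\mathcal A$ has measure at least $1-e^{-p}$ for $C$ large. Let $\tau'$ be the first time that $\operatorname{span}(\theta_t,\theta^*)\notin\mathcal A\cap\mathcal G_p$.

**Drift.** We claim that if $t<\tau'$ and $a/2\le m_t\le1-\varepsilon$, then
$$
\mathbb E_t[m_{t+1}-m_t]\ge c\,\delta\,m_t^{s-1}. \tag{16}
$$
By (2), (15) and Proposition 5, it suffices that $\mathcal E(m)+\delta d\,m$ be a small multiple of $m^{s-1}$. For $s\le2$, this holds because $\mathcal E=\omega^3=o(a)$ and $\delta d\le c_0$. For $s\ge3$, we have $\omega^2\le2A/\sqrt d\le(4A/b)\,m$, so
$$
\mathcal E(m)\le C(A/b)^{3/2}m^{s-1},\qquad\delta d\,m\le(2/b)^{s-2}m^{s-1}.
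$$
This proves (16).

**Doubling.** Let $a_j=2^ja$, and let $t_j$ be the first time that $m_t\ge a_j$. Stage $j$ consists of the times $t_j\le t<t_{j+1}\wedge\tau\wedge\tau'$. Only the stages with $a_j<1$ can be nonempty. Put $n_j=\lceil Ca_j^{2-s}/\delta\rceil$.

By Doob's inequality and (15), the martingale part of $m_t$ moves by at most $a_j/4$ during the $n_j$ steps after $t_j$, except with conditional probability $C\delta a_j^{-s}$. These probabilities sum to at most $C\delta a^{-s}=C\delta d^{s/2}b^{-s}$.

Outside these events, (16) and induction give $m_t\ge3a_j/4$ during the first $n_j$ steps of stage $j$. The stage cannot last longer, since the accumulated drift would carry $m_t$ above $2a_j$. Thus $\tau\wedge\tau'\le\sum_jn_j$. This sum obeys the bound claimed for $\tau$, and it is at most $d^{3s}$.

**Compression.** On the same event, we bound the three sums in $H_{\tau\wedge\tau'}$, using $m_t\asymp a_j$ in stage $j$. The first is $O(\log d)$. The third is at most $C\sqrt d\,(1+\delta d\log d)=Cp/A$. For $s\le2$, the second is at most $Cd\omega^3\log d=o(p)$. For $s\ge3$, it is at most
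$$
C\sum_ja_j^{2-s}\,d\,\omega^3a_j^{s-5/2}\le\frac{Cp\,\omega}{\sqrt a}\le Cp\sqrt{A/b}.
$$
Our choice of $A$ and $b$ therefore gives $H_{\tau\wedge\tau'}\le cp$.

The event $m_0\ge a$ has probability bounded below, so Theorem 6 still holds with conditional probability $1-o(1)$. Applied at time $\tau\wedge\tau'$, it shows that $\tau'>\tau$. This gives the bound on $\tau$. The definition of $\mathcal A$ gives the bound on $\|\theta_t\|_4^2$. ∎

### C.2. Proof of Theorem 2

Take $p=A\sqrt d$ with $A$ a large constant. Let $\tau'$ be the first time that the plane leaves $\mathcal G_p$, and let $\tau''$ be the first time that $|m_t|\ge b/\sqrt d$. The hypotheses give $\delta T\le\sqrt{T/d}=o(d^{(s-2)/2})$.

Before $\tau''$ we have $\mathcal E(m_t)\le C_bd^{-(s-1)/2}$. Hence $H_{T\wedge\tau''}\le(1+o(1))\sqrt d\le cp$, and Theorem 6 gives $\tau'>T\wedge\tau''$ with probability $1-o(1)$.

Before $\tau'\wedge\tau''$, Proposition 5 gives $|\nabla^{\mathcal S}L\cdot\theta^*|\le C_bd^{-(s-1)/2}$. Since $N\ge1$,
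$$
\mathbb E_tm_{t+1}^2\le m_t^2+C_b\,\delta d^{-s/2}+C\delta^2.
$$
Summing from $\mathbb Em_0^2=1/d$ yields $\mathbb Em^2_{T\wedge\tau'\wedge\tau''}\le(C+o(1))/d$. Markov's inequality concludes. ∎

## D. The moment threshold: proof of Theorem 3

In this appendix, $a=s-2\ge1$ and $k=2a+1=2s-3$. We set $\psi=\mathbb E_\gamma(\phi^2)^{(k)}$, which is nonzero by hypothesis.

### D.1. The distribution

Write $x=(x_1,x')$ and $\rho=(|x'|^2-(d-1))/\sqrt{2(d-1)}$. Let $\Pi$ be the orthonormal polynomial of degree $a$, with positive leading coefficient, for the law of $\rho$ under $\gamma$. Define
$$
W_0(x)=\sqrt{k!}\,h_k(x_1)+x_1\Pi(\rho).
$$
Averaging over rotations of $x'$ shows that $W_0$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $k$. Its part of degree $k$ is $x_1^k+\mu\,x_1|x'|^{2a}$. Here $\mu\asymp d^{-a/2}$, because the moments of $\rho$ converge to Gaussian moments. Thus $W_0$ lies in the $k$-th Wiener chaos, and Gaussian integration by parts gives, for every polynomial $f$,
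$$
\mathbb E_\gamma[W_0f]=\mathbb E_\gamma\big[(\partial_1^k+\mu\,\partial_1\Delta_{x'}^a)f\big]. \tag{17}
$$

We now replace $W_0$ by a bounded function. For each of the univariate polynomials $\sqrt{k!}\,h_k(x_1)$, $x_1$ and $\Pi(\rho)$, we choose a function with the same inner products against univariate polynomials of degree at most $2\deg\phi$. We take it to be a fixed nonnegative smooth bump times a polynomial of degree at most $2\deg\phi$. Its coefficients solve a linear system with bounded right side, whose Gram matrix converges to a positive definite limit. We obtain functions $f_1,f_2,f_3$ with fixed compact support and $C^2$ norms bounded uniformly in $d$.

Put $W=f_1(x_1)+f_2(x_1)f_3(\rho)$. Averaging over rotations again shows that (17) holds with $W$ in place of $W_0$ whenever $\deg f\le2\deg\phi$. On the support of $f_3(\rho)$, both $|\nabla\rho|$ and $\|\nabla^2\rho\|_{\rm op}$ are bounded. Hence $|W|+|\nabla W|+\|\nabla^2W\|_{\rm op}\le C$.

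Let $\nu=(1-\varepsilon'W)\gamma$, where $\varepsilon'$ is a small nonzero constant with the sign of $\psi$. This law matches $k-1=2s-4$ moments and satisfies both inequalities in Theorem 3.

### D.2. The landscape

Let $w=\theta\cdot e_1$ and $\xi=\theta^*\cdot e_1$. For $i+j=k$, put $K_{ij}(m)=\mathbb E_\gamma[\phi^{(i)}(u)\phi^{(j)}(v)]$. Applying (17) to $\ell$ gives
$$
L=\bar L(m)-\varepsilon'\psi\big(w^k+\mu\,w(1-w^2)^a\big)+2\varepsilon'\sum_{i+j=k}\Big[\binom kiw^i\xi^j+\mu\,p_{ij}(w,\xi,m)\Big]K_{ij}(m).
$$
The $p_{ij}$ are polynomials independent of $d$, since $\Delta_{x'}$ acts on functions of $(u,v)$ as $(1-w^2)\partial_u^2+2(m-w\xi)\partial_u\partial_v+(1-\xi^2)\partial_v^2$.

The polynomial $K_{ij}$ is divisible by $m^{\max(s-i,s-j,0)}$. Therefore $\xi^jK_{ij}$ vanishes to order $s$ in $(\xi,m)$. Also, $K_{ij}$ is divisible by $m^2$, because $\min(i,j)\le s-2$. Consequently,
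$$
-\nabla^{\mathcal S}L=f(w)(e_1-w\theta)+O\big((|m|+|\xi|+d^{-1/2})^{a+1}\big), \tag{18}
$$
where, uniformly on $[-1,1]$,
$$
f(w)=\varepsilon'\psi\big(kw^{2a}+\mu(1+O(w^2))\big)\asymp w^{2a}+d^{-a/2}.
$$

### D.3. The dynamics

Put $\zeta=1/(16s)$, $M=d^{-1/2+\zeta}$, $T=\exp(d^c)$ and $Z_t=m_t-\xi w_t$. With probability $1-o(1)$, the quantities $|\xi|$, $|w_0|$ and $|Z_0|$ are all at most $M/10$. It suffices to show that $|Z_t|\le M$ for $t\le T$, since then $|m_t|\le2M\le d^{-1/3}$. We argue up to the first time that $|Z_t|>M$.

**Drifts.** Let $\Gamma=\mathbb E_t[1-1/N]$. Then $\Gamma\asymp\delta^2d$. For the lower bound, note that $\nu\ge\gamma/2$, and that $|g|\asymp1$ and $|x|^2-u^2\asymp d$ hold together with probability bounded below. By (1) and (18),
$$
\begin{aligned}
\mathbb E_t[w_{t+1}-w_t]&=\delta f(w_t)(1-w_t^2)-\Gamma w_t+O(\delta M^{a+1}+\delta^3d),\\
\mathbb E_t[Z_{t+1}-Z_t]&=-\big(\delta f(w_t)w_t+\Gamma\big)Z_t+O(\delta M^{a+1}+\delta^3d).
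\end{aligned} \tag{19}
$$
We will use that $M^{a+1}=o(d^{-a/2})$ and $\delta^3d=o(\delta^2dM)$.

**Noise.** For $|e|\le1$, an increment of $\theta_t\cdot e$ is at most $\delta|g|(|e\cdot x|+|u|)+\delta g^2|x|^2/d$ in absolute value. Since $g$ is a polynomial and $\nu\le2\gamma$, its $L^j$ norm is at most $C\delta j^C$. By Burkholder's inequality, a sum of $l$ centered increments has $L^j$ norm at most $C\delta j^{C+1}\sqrt l$.

Take $j=d^{2c}$ with $c$ small, and use Markov's inequality and a union bound. With probability $1-o(1)$, the martingale parts of $w$ and $Z$ move by at most $\delta d^{\zeta/2}\sqrt l$ on every interval of length $l$ in $[0,T]$. We work on this event.

Single steps then have size $o(M)$. Furthermore, on an interval where the drift per step of one of $\pm w,\pm Z$ is at most $-\delta\vartheta$, that process increases by at most
$$
\sup_{l\geq 0}\big(\delta d^{\zeta/2}\sqrt l-\delta\vartheta l\big)\le\frac{\delta d^\zeta}{4\vartheta}. \tag{20}
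$$
For $\vartheta=c\,\delta dM$, this is $O(d^{-1/2})=o(M)$.

**A first barrier.** On $[-M,-M/2]$, the drift of $w$ is at least $c\delta^2dM$. By (20), $w$ cannot cross this interval downwards, so $w_t\ge-M$. On $[-M,0]$ we have $f(w)\le CM^a$. Hence, whenever $M/2\le|Z_t|\le M$, (19) gives
$$
\operatorname{sign}(Z_t)\,\mathbb E_t[Z_{t+1}-Z_t]\le-c\,\delta M\big(\delta d+f(w_t)(w_t)_+\big)+C\delta M^{a+1}. \tag{21}
$$
The right side is at most $-c\delta^2dM$ at every time such that
$$
\delta d+f(w_t)(w_t)_+\ge d^\zeta M^a. \tag{22}
$$

**Large step-sizes.** If $\delta d\ge d^\zeta M^a$, then (22) always holds. By (20), $|Z|$ cannot cross $[M/2,M]$, and we are done.

**Small step-sizes.** Suppose now that $\delta d<d^\zeta M^a=d^{-a/2+(a+1)\zeta}$, and note that $(a+2)\zeta=1/16$. Put
$$
w_*=d^{-1/8},\qquad t_1=\lceil Cd^{a/2}w_*/\delta\rceil.
$$
For $-M\le w_t\le2w_*$ we have $\Gamma|w_t|+\delta^3d=o(\delta d^{-a/2})$, so the drift of $w$ is at least $c\delta d^{-a/2}$. On subintervals of $[0,t_1\wedge T]$, the martingale parts move by at most
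$$
\delta d^{\zeta/2}\sqrt{t_1}\le Cd^{-1/2+(a+2)\zeta/2-1/16}=o(M).
$$
If $t_1\le T$, it follows that $w$ reaches $2w_*$ by time $t_1$. Afterwards it stays above $w_*$, because (20) with $\vartheta=cd^{-a/2}$ is $O(d^{-1+(a+2)\zeta})=o(w_*)$. For $w\ge w_*$,
$$
f(w)\,w\ge c\,d^{-a/4-1/8}\ge d^\zeta M^a,
$$
where we used $a\ge1$. Thus (22) holds from time $t_1$ on.

Finally, consider a crossing of $[M/2,M]$ by $|Z|$. By (21), the part of the crossing before $t_1$ increases $|Z|$ by at most
$$
C\delta t_1M^{a+1}+o(M)\le Cd^{a\zeta-1/8}M+o(M)=o(M).
$$
By (20) and (22), the part after $t_1$ also increases it by $o(M)$. No crossing is therefore possible, and $|Z_t|\le M$ for all $t\le T$. ∎
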